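# One-Shot Rate-Distortion-Perception Redundancy of Bernoulli Vector Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the rate-distortion-perception (RDP) function $R$ of a vector of independent Bernoulli variables with the least expected length $L$ of a one-shot prefix code that uses shared randomness. Under expected Hamming distortion and a perception constraint on the marginals, we prove that $L\le R+\frac23\log(1+R)+C$ for an absolute constant $C$. Very sparse Erdős–Rényi graphs attain this bound up to the constant. The coefficient $2/3$ is caused by perception: when that constraint does not raise $R$, the sharp coefficient is $1/2$. For Hamming distortion with at most $k$ distinct weights, the sharp coefficient is $1-2/(3\cdot2^k)$. The lower bounds come from a formula that expresses $L-R$ through a generalized arithmetic progression. For identically distributed components and distortion at least a fixed fraction below the zero-rate threshold, it determines $L$ within an additive constant, uniformly in the length, the bias and the perception level.

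## I. Introduction

Blau and Michaeli [1] extended rate-distortion theory by constraining the law of the reconstruction as well as its distance from the source. For a source $X$, a reconstruction $Y$, a distortion function $\Delta$ and a perception function $d$, the RDP function is

$$R(D,P)=\min\{I(X;Y):\ \mathbb E\Delta(X,Y)\le D,\ d(P_X,P_Y)\le P\}.\tag{1}$$

Its operational counterpart is defined as follows. The encoder and the decoder share a random variable $U$ that is independent of $X$. The encoder sends a binary word from a prefix-free set, which may depend on $U$, and the decoder produces $Y$. Let $L(D,P)$ be the infimum of the expected length over codes that meet both constraints in (1). Using the strong functional representation lemma [2], Theis and Wagner [3] showed that, in bits,

$$R\le L\le R+\log_2(R+1)+5.\tag{2}$$

We call $L-R$ the *redundancy*. Vippathalla, Badiu and Coon [4] computed $R$ for Bernoulli vector sources and Erdős–Rényi graphs, and (2) is what links their formula to compression. We determine how far that link can be tightened.

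Much is known about the logarithm in (2). Its coefficient $1$ is necessary for simulating general channels [2], and Li [5] found the best constant term. The cost of simulating a given channel equals its functional information up to a constant [6], [7]. This characterizes one-shot lossy coding as well, through a minimization over all block channels [7]. For a fixed memoryless source or channel used $n$ times, the logarithmic term was studied in [8]–[12]. For channel simulation and for expected distortion on finite alphabets, it is at most $(\frac12+o(1))\log n$. These asymptotic results do not give the worst case over Bernoulli vector sources, whose parameters may be unequal and may depend on $n$.

In this work, we show that the worst-case coefficient in the setting of [4] is $2/3$. Our converse applies to all codes, whether or not they simulate an optimizer of (1). We use the coding theorem of [6], [7] and a change-of-measure argument of the kind given by Fan [12]. The new ingredients are variance estimates for RDP optimizers that are uniform in all parameters, a matching anti-concentration bound, and the extremal sources. We end with an application to Erdős–Rényi graphs.

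## II. Redundancy of a Bernoulli Vector Source

From now on, logarithms are natural and lengths are in nats. The letter $C$ denotes an absolute constant that may change from line to line.

Let $X_i\sim\mathrm{Bern}(q_i)$, $i\in[n]$, be independent. By complementing bits, we assume $q_i\le1/2$. We use

$$\Delta(x,y)=\sum_iw_i\mathbf 1\{x_i\ne y_i\},\qquad d(P_X,P_Y)=\sum_i|q_i-\mathbb P(Y_i=1)|,$$

with weights $w_i>0$, and we allow $P=\infty$. The setting of [4] is $w_i=1$.

Call the law $\pi_i$ of $(X_i,Y_i)$ a *table*, and write $I(\pi_i)$ for its mutual information. Both constraints depend only on the tables and are convex in them. Moreover, $I(X;Y)\ge\sum_iI(\pi_i)$, with equality for a product law. Thus, as in [4, Theorem 1], $R$ is the minimum of $\sum_iI(\pi_i)$ over feasible families of tables. A table is *active* if $I(\pi_i)>0$.

Consider one table with entries $\pi_{xy}$, dropping the index $i$. Put $r=\mathbb P(Y=1)$ and $s_y=\mathbb P(X=1\mid Y=y)$. Its covariance is $\mathrm{Cov}(\pi)=r(1-r)(s_1-s_0)$, and its error probability is

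$$\pi_{10}+\pi_{01}=q+(1-2q)r-2\,\mathrm{Cov}(\pi).\tag{3}$$

When all entries are positive, define

$$a=\log\frac{s_1(1-q)}{q(1-s_1)},\qquad b=\log\frac{q(1-s_0)}{s_0(1-q)},\qquad \theta=a+b,$$

$$v_1=rs_1(1-s_1),\qquad v_0=(1-r)s_0(1-s_0).$$

The information density $\imath(x,y)=\log\frac{\pi_{xy}}{P_X(x)P_Y(y)}$ then satisfies

$$\imath(x,y)=\imath(0,y)+(\theta y-b)x.\tag{4}$$

In any direction $\dot\pi$ that preserves the law of $X$, the derivative of $I(\pi)$ is

$$\sum_{x,y}\dot\pi_{xy}\,\imath(x,y).\tag{5}$$

**Lemma 1.** *Let $D>0$. The active tables of any optimal family have the following properties.*

1. *All entries are positive, and $s_0<q<s_1$. In particular, $a,b>0$.*
2. *The ratio $\theta_i/w_i$ is the same for all of them.*
3. *We have $r\le q$ and $s_0+s_1\le1$. If $R(D,P)=R(D,\infty)$, then $s_0+s_1=1$.*

*Proof.* If an active table had negative covariance, replacing it by the product of its marginals would lower both the information and, by (3), the distortion. Its covariance is therefore positive. Hence its diagonal entries are positive and $s_0<q<s_1$.

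We use two perturbations.

- Move A adds $\eta$ to $\pi_{01},\pi_{10}$ and subtracts it from $\pi_{00},\pi_{11}$. It preserves both marginals and raises the error probability by $2\eta$.
- Move B adds $\eta$ to $\pi_{01},\pi_{11}$ and subtracts it from $\pi_{00},\pi_{10}$. It preserves $q$ and the error probability, and raises $r$ by $2\eta$.

Suppose that an off-diagonal entry of an active table $i$ vanishes. Mix every table $j$, with weight $\eta$, with the law of $(X_j,X_j)$. This multiplies distortion and perception by $1-\eta$ and, by convexity, adds at most $O(\eta)$ to the information. Then apply move A of size $\eta D/(2w_i)$ to table $i$. The family is still feasible. Filling the zero entry lowers the information by order $\eta\log(1/\eta)$, which contradicts optimality for small $\eta$. This proves 1).

By (5), move A has derivative $-\theta$. Applying it with sizes $\eta/w_i$ and $-\eta/w_j$ to two active tables preserves feasibility for either sign of $\eta$. This proves 2).

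Move B has derivative $\log\frac{s_1(1-s_1)}{s_0(1-s_0)}$, which has the sign of $1-s_0-s_1$. Moving $r$ towards $q$ is always feasible, so

$$r<q\ \Rightarrow\ s_0+s_1\le1,\qquad r>q\ \Rightarrow\ s_0+s_1\ge1.\tag{6}$$

If $s_0+s_1\ge1$, then $q=s_0+r(s_1-s_0)\le1/2$ forces $r\le1/2$. In that case

$$r-q=r(1-s_1)-(1-r)s_0\le(2r-1)s_0\le0,$$

and the first inequality is strict if $s_0+s_1>1$. Together with (6), this excludes both $r>q$ and $s_0+s_1>1$. Finally, if $R(D,P)=R(D,\infty)$, the family is also optimal without the perception constraint, so the derivative of move B vanishes. ∎

### A. Main Results

A *$k$-block source* consists of $k$ blocks, where block $j$ has $n_j$ components with a common parameter $q_j>0$ and a common weight. By convexity, it has an optimal family that uses a single table $\pi_j$ in each block. When these tables are active and $D>0$, attach the index $j$ to their parameters and define

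$$\mathcal B=\{u\in\mathbb Z^{2k}:\ 0\le u_{jy}\le\sqrt{n_jv_{jy}}\ \text{ for } j\in[k],\ y\in\{0,1\}\},$$

$$\Lambda(u)=\sum_{j}(a_ju_{j1}-b_ju_{j0}),\qquad N=\#\{\lfloor\Lambda(u)\rfloor:u\in\mathcal B\}.$$

Thus $N$ counts the unit intervals met by a generalized arithmetic progression. The connection between such progressions and the concentration of random sums is familiar from Littlewood–Offord theory [13].

**Theorem 1.** *Consider a $k$-block source with $D>0$. Suppose that an optimal family, constant on blocks, satisfies $\mathrm{Cov}(\pi_j)\ge\epsilon q_j$ for all $j$, where $0<\epsilon\le1$. Then*

$$\log N-2k\log(1/\epsilon)-Ck\ \le\ L-R\ \le\ \log N+Ck.$$

*Proof.* See Section III. ∎

**Corollary 1.** *Let $q_i=q>0$ and $w_i=1$, and put $D_{\max}=nq+(1-2q)(nq-P)^+$. If $\epsilon>0$ and $0<D\le(1-2\epsilon)D_{\max}$, then*

$$L=R+\log N+O_\epsilon(1),$$

*uniformly in $n,q,D,P$.*

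*Proof.* The optimal table has $r\ge(q-P/n)^+$. By (3), $2\,\mathrm{Cov}(\pi)\ge(D_{\max}-D)/n\ge2\epsilon q$. ∎

Here $D_{\max}$ is the distortion at which $R$ reaches zero [1], [4]. To state the worst-case result, put

$$c_k=1-\frac{2}{3\cdot2^k},\qquad\text{so that}\qquad c_0=\tfrac13,\quad c_1=\tfrac23,\quad c_2=\tfrac56,\quad c_k=\tfrac{1+c_{k-1}}2.$$

**Theorem 2.** *Let $\rho\ge0$ and $k\ge1$.*

1. *Over all Bernoulli vector sources, all weights with at most $k$ distinct values, and all $(D,P)$ with $R(D,P)\le\rho$,*
$$\sup\,(L-R)=c_k\log(1+\rho)+O_k(1).$$
*The lower bound holds already for $k$-block sources with $P=0$.*
2. *Over all Bernoulli vector sources, all weights, and all $(D,P)$ with $R(D,P)=R(D,\infty)\le\rho$,*
$$\sup\,(L-R)=\tfrac12\log(1+\rho)+O(1).$$
*The lower bound holds already with $w_i=1$.*

*Proof.* See Section IV. ∎

For the model of [4], the theorem replaces the upper bound in (2) by

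$$L\le R+\tfrac23\log(1+R)+C,$$

and shows that only the constant can be improved further. Since $c_k\to1$, no coefficient below $1$ is valid for arbitrary weights.

**Corollary 2.** *For $P=0$, Theorem 1 and part 1) of Theorem 2 remain true if codes must satisfy $P_Y=P_X$.*

*Proof.* At $P=0$, the product of optimal tables has $P_Y=P_X$, so $R$ is unchanged. The codes in our upper bounds reproduce this product law exactly. The lower bounds persist when the class of codes is reduced. ∎

## III. Proof of Theorem 1

Let $Z$ be an exponential variable of mean one, independent of everything else, and let $h$ denote differential entropy. We need the following known result.

**Lemma 2** ([6], [7, Theorem 1]). *For any pair $(X,Y)$ on finite alphabets with information density $\imath$, there is a code whose output has conditional law $P_{Y|X}$ and whose expected length is at most*

$$I(X;Y)+h(\imath(X,Y)-Z\mid Y)+\log2.$$

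The cited theorem makes $Y$ a function of $(X,U)$ with $H(Y|U)\le h(e^{\imath-Z}\mid Y)+1$. A change of variables turns the right side into $I(X;Y)+h(\imath-Z\mid Y)$; see [12, eq. (30)]. Huffman coding given $U$ adds at most $\log 2$.

Write $\overline{\mathrm{Var}}(F)=\mathbb E\,\mathrm{Var}(F|Y)$. For real $F$ and integer $S$, the Gaussian entropy bound and Jensen's inequality give

$$h(F-Z|Y)\le\tfrac12\log(1+\overline{\mathrm{Var}}(F))+C,\qquad H(S|Y)\le\tfrac12\log(1+\overline{\mathrm{Var}}(S))+C.\tag{7}$$

The next lemma is a version of the argument in [12, Lemmas 2 and 4]. We will need it for functions $g$ that are not information densities.

**Lemma 3.** *For a real function $g(x,y)$, let $\nu_y=\sum_xP_X(x)e^{g(x,y)}\delta_{g(x,y)}$, where $\delta_t$ is the unit mass at $t$. Suppose that $\nu_y([t,t+1))\le\kappa$ for all $y$ and $t$. Then every code, with output $Y$, has expected length at least $\mathbb Eg(X,Y)-\log\kappa-2$.*

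*Proof.* For fixed $y$ and $t$, splitting $[t,\infty)$ into unit intervals gives

$$\mathbb E(g(X,y)-t)^+\le\kappa e^{-t}\sum_{l\ge0}(l+1)e^{-l}\le\kappa e^{1-t}.$$

For a set $A$ of positive probability, choose $t=1+\log(\kappa/P_X(A))$. Then

$$\mathbb E[g(X,y)\mid X\in A]\le t+\frac{\kappa e^{1-t}}{P_X(A)}=\log\frac1{P_X(A)}+\log\kappa+2.\tag{8}$$

Include any private randomness in $U$. Given $U$, the encoder partitions the source alphabet into cells $A$, on each of which $Y$ is constant. The conditional expected length is at least $\sum_AP_X(A)\log(1/P_X(A))$. Averaging (8) over the cells and over $U$ proves the lemma. ∎

Let $\imath$ be the information density of the product of the optimal tables. Let $\ell_{jy}=1+\lfloor\sqrt{n_jv_{jy}}\rfloor$ be the number of values of the coordinate $u_{jy}$ in $\mathcal B$.

### A. Upper Bound

Give $(X,Y)$ the optimal product law. Let $K_{jy}$ count the components of block $j$ with $X_i=1$ and $Y_i=y$. By (4), $\imath(X,Y)$ equals $\Lambda(K)$ plus a function of $Y$. Also, $\overline{\mathrm{Var}}(K_{jy})=n_jv_{jy}\le\ell_{jy}^2$.

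Write $K_{jy}=\ell_{jy}G_{jy}+u_{jy}$ with integers $G_{jy}$ and $u\in\mathcal B$. Then $\overline{\mathrm{Var}}(G_{jy})\le5/2$, so $H(G|Y)\le Ck$ by (7). Given $Y$, $G$ and $\lfloor\Lambda(u)\rfloor$, the value of $\imath$ lies in an interval of length one. Therefore

$$h(\imath-Z|Y)\le H(G|Y)+\log N+h(\imath-Z\mid Y,G,\lfloor\Lambda(u)\rfloor)\le\log N+Ck.$$

Lemma 2 gives the upper bound.

### B. Lower Bound

Now let $Y$ be the output of any feasible code, while $\imath$ remains the same function. Mixing the optimal tables with those of the code preserves feasibility. The derivative (5) in this direction is nonnegative, which means that

$$\mathbb E\,\imath(X,Y)\ge R.\tag{9}$$

Let $\mu$ be the law of $\Lambda(u)$ for $u$ uniform on $\mathcal B$. We first show that

$$\mu([t,t+1))\le2\cdot4^k/N\qquad\text{for all }t.\tag{10}$$

Choose $\mathcal F\subseteq\mathcal B$ with $|\mathcal F|\ge N/2$ on which the values $\lfloor\Lambda\rfloor$ are distinct and have the same parity. Let $A=\{u\in\mathcal B:\Lambda(u)\in[t,t+1)\}$. The translates $A+f$, $f\in\mathcal F$, are disjoint and lie in $\mathcal B+\mathcal B$. Hence $|A||\mathcal F|\le4^k|\mathcal B|$, which is (10).

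For finite measures on $\mathbb R$, write $\nu\preceq c\mu'$ if $\nu\le\mu'*\lambda$ for some nonnegative measure $\lambda$ of mass at most $c$. This relation is preserved when $\nu$ is translated, and when both measures are pushed forward by the same linear map. Two such relations can be convolved, and the constants multiply. We use two facts.

**(F1)** A binomial law with variance $\sigma^2$ is $\preceq C\,\mathrm{Unif}\{0,\dots,\ell-1\}$ whenever $\ell\le1+\sqrt2\,\sigma$.

Indeed, its mass function $p$ is unimodal and satisfies the standard bound $\max p\le C/(1+\sigma)$. Partition $\mathbb Z$ into intervals $J$ of $\ell$ integers, and let $\lambda$ place mass $\ell\max_Jp$ at the left end of each. By unimodality, the oscillations of $p$ on these intervals sum to at most $2\max p$. So $\lambda$ has mass at most $1+2\ell\max p\le C$.

**(F2)** If $\mu'(\{0\})\ge1/B$, then every finite $\nu$ satisfies $\nu\preceq B\,\nu(\mathbb R)\,\mu'$.

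For this, take $\lambda=B\nu$.

Write $\mu=\mu_1*\cdots*\mu_k$, with one factor for each block. Fix a block $j$, and temporarily let $n,q,x,y$ refer to that block alone. Put $m=nq$, and let $|x|$ denote Hamming weight. The measure $W_y(x)=P_X(x)e^{\imath(x,y)}$ is the product of the laws $\mathrm{Bern}(s_{y_i})$.

Call $y$ *regular* if $\big||y|-nr\big|\le nr/2$. The perception constraint controls only marginals, so a code may use irregular words. To handle them, put

$$T=\{x:\big||x|-m\big|\le\epsilon m/4\},\qquad\tau=1+\epsilon^2m,$$

$$g_j(x,y)=\imath(x,y)-(\log\tau)\,\mathbf 1\{y\text{ is irregular and }x\notin T\}.$$

Chebyshev's inequality gives $P_X(T^c)\le\min\{1,16/(\epsilon^2m)\}\le25/\tau$. For every code, the subtracted term therefore has expectation at most

$$25(\log\tau)/\tau<10.\tag{11}$$

Let $\nu_{j,y}$ be the measure associated with $g_j$ as in Lemma 3. We claim that

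$$\nu_{j,y}\preceq C\epsilon^{-2}\mu_j\qquad\text{for every }y.\tag{12}$$

Suppose first that $y$ is regular. Since $r\le1/2$, we have $|y|\ge nr/2$ and $n-|y|\ge n(1-r)/2$. By (4), $\nu_{j,y}$ is a translate of the law of $aK_1-bK_0$, where $K_1\sim\mathrm{Bin}(|y|,s_1)$ and $K_0\sim\mathrm{Bin}(n-|y|,s_0)$ are independent. Their variances are at least $nv_1/2$ and $nv_0/2$. Applying (F1) to each proves (12).

Suppose next that $y$ is irregular. Under $W_y$, the mean of $|x|$ differs from $m$ by

$$z=\big||y|-nr\big|(s_1-s_0)\ge n\,\mathrm{Cov}(\pi_j)/2\ge\epsilon m/2,$$

and its variance is at most $m+z$. Hence

$$W_y(T)\le\min\Big\{1,\frac{4(m+z)}{z^2}\Big\}\le\min\Big\{1,\frac{24}{\epsilon^2m}\Big\}\le\frac{25}\tau.$$

It follows that $\nu_{j,y}(\mathbb R)\le26/\tau$. Since $v_0,v_1\le q$, we also have

$$\ell_{j0}\ell_{j1}\le(1+\sqrt m)^2\le2\tau/\epsilon^2.$$

Now (F2), with $B=\ell_{j0}\ell_{j1}$, proves (12).

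Finally, apply Lemma 3 to $g=\sum_jg_j$. Its measure $\nu_y$ is the convolution of the block measures. By (10) and (12), we may take $\kappa=(C\epsilon^{-2})^k/N$. By (9) and (11), $\mathbb Eg(X,Y)\ge R-10k$. This completes the proof of Theorem 1. ∎

## IV. Proof of Theorem 2

### A. Variance Estimates

The following lemma bounds the fluctuations of each part of (4) by the information in the table.

**Lemma 4.** *Let $\pi$ be an active table of an optimal family with $D>0$, and let $I=I(\pi)$. Then*

$$v_1a^2+v_0b^2\le(2+\theta)I,\tag{13}$$

$$(v_0+v_1)b^2\le CI/(1+\theta),\tag{14}$$

$$v_1\le CI/\theta\qquad\text{if }\theta\ge1,\tag{15}$$

$$v_1a^2+v_0b^2\le CI\qquad\text{if }s_0+s_1=1.\tag{16}$$

*Proof.* Let $\mathrm{kl}$ denote binary relative entropy, so that

$$I=r\,\mathrm{kl}(s_1\|q)+(1-r)\,\mathrm{kl}(s_0\|q).$$

Let $c$ be the absolute difference between the log-odds of $s$ and of $q$. The quantity $\mathrm{kl}(s\|q)$ is the first-order Taylor remainder of $\psi(u)=\log(1+e^u)$, expanded at the log-odds of $s$ and evaluated at those of $q$. Since $|(\log\psi'')'|\le1$,

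$$\mathrm{kl}(s\|q)\ge s(1-s)\int_0^c(c-u)e^{-u}\,du\ge s(1-s)\frac{c^2}{2+c}.$$

The last step is equivalent to $e^{-c}\ge(2-c)/(2+c)$. Taking $s=s_1$ and $s=s_0$ gives (13).

We turn to (14). As $r\le q$, we have $v_1\le\pi_{01}\le\pi_{10}$. Also, $v_0\le\pi_{10}\le s_0\le2qe^{-b}$. Thus

$$v_0+v_1\le4qe^{-b}.\tag{17}$$

Put $t=\log(s_1/q)$ and $z=1-s_0/q$. Then

$$1\ge z=(1-s_0)(1-e^{-b})\ge\frac b{2(1+b)}.$$

The inequality $\mathrm{kl}(s\|q)\ge s\log(s/q)-s+q=\int_q^s\log(u/q)\,du$ yields

$$\mathrm{kl}(s_0\|q)\ge qz^2/2,\qquad\mathrm{kl}(s_1\|q)\ge(s_1-q)t/2.$$

Here the first bound uses $\log(q/u)\ge1-u/q$, and the second uses concavity of the logarithm. Since $1-r\ge1/2$ and $r(s_1-q)=(1-r)qz$, we obtain

$$I\ge\frac{qz^2+qzt}4\ge\frac{qb^2(1+t)}{16(1+b)^2}.\tag{18}$$

Next, write $a=t+\log\frac{1-q}{1-s_1}$. If $s_1\le1/2$, the last term is at most $\log2$. If $s_1>1/2$, we use Lemma 1 to get $1-s_1\ge s_0\ge qe^{-b}$. The last term is then at most $b+\log(1/q)\le b+t+\log2$. In both cases,

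$$1+\theta\le2(1+t)(1+b).\tag{19}$$

Combining (17)–(19) gives

$$(1+\theta)(v_0+v_1)b^2\le128(1+b)^3e^{-b}I\le CI,$$

which is (14). Inequality (15) follows from (13), (14) and $\theta^2\le2a^2+2b^2$.

Finally, suppose that $s_0+s_1=1$. Then $2s_1-1=\tanh(\theta/4)$. Using $u\le\sinh u$, the bound $q\le1/2<s_1$, and Pinsker's inequality, we find

$$v_1a^2\le\frac{r\theta^2}{4\cosh^2(\theta/4)}\le4r\tanh^2(\theta/4)\le16r(s_1-q)^2\le8I.$$

Together with (14), this proves (16). ∎

### B. Upper Bounds

If $D=0$, then $R=H(X)$ and a Huffman code suffices. If $R=0$, no message is needed. Otherwise, give $(X,Y)$ the product law of an optimal family. Inactive components have zero information density, so all sums below run over active components. Given $Y$, the $X_i$ are independent.

If $R(D,P)=R(D,\infty)$, then Lemma 1 and (16) give $\overline{\mathrm{Var}}(\imath)\le CR$. Lemma 2 and (7) prove the upper bound in part 2).

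For part 1), Lemma 1 shows that the $\theta_i$ take values $\vartheta_1<\dots<\vartheta_{k'}$ with $k'\le k$. Put $M=1+R$ and

$$S_j=\sum_{i:\,\theta_i=\vartheta_j}X_iY_i,\qquad F_j=\sum_{l=1}^j\vartheta_lS_l-\sum_ib_iX_i,\qquad h_j=h(F_j-Z|Y).$$

By (4), $h_{k'}=h(\imath-Z|Y)$. For $j\ge1$, Lemma 4 gives

$$\overline{\mathrm{Var}}(F_0)\le\frac{CR}{1+\vartheta_1},\qquad\overline{\mathrm{Var}}(F_j)\le C(1+\vartheta_j)R,\qquad\overline{\mathrm{Var}}(S_j)\le\frac{CR}{\vartheta_j}\ \text{ if }\vartheta_j\ge1.\tag{20}$$

We prove by induction that $h_j\le c_j\log M+Cj$ for $j\ge1$.

If $\vartheta_j\le M^{c_{j-1}}$, then (7) and (20) give

$$h_j\le\tfrac12(1+c_{j-1})\log M+C=c_j\log M+C.$$

Suppose instead that $\vartheta_j>M^{c_{j-1}}$. Conditioning on the integer $S_j$ gives

$$h_j\le h_{j-1}+H(S_j|Y)\le h_{j-1}+\tfrac12(1-c_{j-1})\log M+C.$$

Since $\frac12(1-c_{j-1})=c_j-c_{j-1}$, this completes the step for $j\ge2$. For $j=1$, the present case is $\vartheta_1>M^{1/3}$. Then (7) and (20) give $h_0\le\frac13\log M+C=c_0\log M+C$, and the same step applies.

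Lemma 2 now yields $L-R\le c_k\log(1+R)+Ck$.

### C. Lower Bounds

Since $L\ge R$, it suffices to treat large $\rho$.

For part 2), we use the uniform binary source, whose coefficient $1/2$ is known [9]. Take $n=\lfloor\rho\rfloor$, $q=1/2$, $w_i=1$, $D=n/4$ and $P=\infty$. The optimal table has $a=b=\log3$, $v_0=v_1=3/32$ and covariance $1/8$. Thus $R\le\rho$ and $N\ge\sqrt{3n/32}$, and Theorem 1 applies.

For part 1), now let $M=\rho/(4k)$, and set

$$a_0=1,\qquad a_j=M^{c_{j-1}}\quad(1\le j\le k+1).$$

Take $\rho$ large enough that $a_{j+1}\ge2a_j$ for $0\le j\le k$. These numbers satisfy

$$\sqrt{M/a_j}=a_{j+1}/a_j\quad(1\le j\le k),\qquad\sqrt{M/a_1}=a_1.\tag{21}$$

For $j\in[k]$, let block $j$ have

$$q_j=\frac1{1+e^{a_j}},\qquad n_j=\Big\lceil\frac M{a_jq_j}\Big\rceil,$$

and give it the table

$$\pi_{11}=\pi_{10}=\pi_{01}=q_j/2,\qquad\pi_{00}=1-3q_j/2.$$

This table has $r=q_j$ and $s_1=1/2$, so its parameter $a$ is indeed $a_j$. As $q_j<1/8$,

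$$b_j=\log\frac{2-3q_j}{1-q_j}\in(\tfrac12,1),\qquad\min\{v_{j0},\,v_{j1},\,\mathrm{Cov}(\pi_j)\}\ge q_j/4.$$

Give block $j$ the weight $\theta_j$, and put $D=\sum_jn_j\theta_jq_j$ and $P=0$. For $k=1$, dividing the weight and $D$ by $\theta_1$ gives ordinary Hamming distortion.

We check that this family is optimal. Any feasible family $\pi'$ has the same marginals, so

$$I(\pi_i')-\mathbb E_{\pi_i'}\imath_i=D_{\rm KL}(\pi_i'\|\pi_i)\ge0.$$

By (4), $\imath_i(x,y)$ is the sum of $-\frac12\theta_i\mathbf 1\{x\ne y\}$, a function of $x$, and a function of $y$. The distortion constraint therefore gives $\sum_i\mathbb E_{\pi_i'}\imath_i\ge\sum_iI(\pi_i)$, proving optimality. Moreover,

$$R\le H(X)\le\sum_jn_jq_j\log(e/q_j)\le\sum_j\frac{2M}{a_j}\cdot2a_j=\rho.$$

It remains to bound $N$. By (21), $\mathcal B$ contains all nonnegative integer points with

$$u_{j1}\le\frac{a_{j+1}}{2a_j}\quad(j\in[k]),\qquad u_{10}\le\frac{a_1}2,\qquad u_{j0}=0\quad(j\ge2).$$

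There are at least $2^{-k-1}a_{k+1}$ such points. Take two distinct ones. If they differ only in $u_{10}$, their values of $\Lambda$ differ by at least $b_1>1/2$. Otherwise, let $j$ be the largest index at which their coordinates $u_{j1}$ differ. Their values then differ by at least

$$a_j-\tfrac12(a_1+\dots+a_j)\ge a_1/2\ge1.$$

Each unit interval thus contains at most two of these values, and $N\ge2^{-k-2}M^{c_k}$. Theorem 1 with $\epsilon=1/4$ gives $L-R\ge c_k\log M-Ck$. This completes the proof of Theorem 2. ∎

## V. Redundancy for Graphs

Following [4], we regard a graph with vertex set $V$ and independent edges as a Bernoulli vector source with $n=\binom{|V|}2$ components. Distortion counts the vertex pairs on which two graphs disagree. Theorem 2 bounds the redundancy of every such graph by $\frac23\log(1+R)+C$.

### A. Sparse Erdős–Rényi Model

Let every edge have probability $q$, and let $m=nq$ be the expected number of edges.

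**Corollary 3.** *Fix $\delta>0$ and $\varphi\ge0$, and let $D=\delta m$ and $P=\varphi m$. The following hold for $m\ge1$ and $0<q\le q_0(\delta,\varphi)$, with implied constants depending only on $\delta$ and $\varphi$.*

1. *If $\varphi<\min\{\delta,2-\delta\}$, then $R=\Theta(m\log(1/q))$ and*
$$L-R=\tfrac12\log m+\min\{\tfrac12\log m,\ \log\log(1/q)\}+O(1).$$
2. *If $\delta<1$ and $\varphi\ge\delta$, then $L-R=\frac12\log m+O(1)$.*

*Proof.* In both cases $D/D_{\max}$ is bounded away from one for small $q$, so Corollary 1 applies.

In case 1), the distortion constraint is tight, because move A has negative derivative. Suppose that the perception constraint were slack. Move B would then give $s_0=1-s_1=\delta q$, so that $q-r=(1-2r)\delta q>\varphi q$ for small $q$. This is a contradiction. Both constraints are therefore tight, and

$$\pi_{10}=\frac{\delta+\varphi}2q,\qquad\pi_{01}=\frac{\delta-\varphi}2q,\qquad\pi_{11}=\frac{2-\delta-\varphi}2q.$$

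It follows that $nv_0,nv_1=\Theta(m)$, $a=\log(1/q)+O(1)$ and $b=\Theta(1)$. The order of $R$ follows from $nr\,\mathrm{kl}(s_1\|q)\le R\le H(X)$.

The box $\mathcal B$ has $O(m)$ points, and $\Lambda(\mathcal B)$ has diameter $O(a\sqrt m)$. On the other hand, the points with $bu_{10}\le a/2$ have values at least $\min\{b,a/2\}$ apart. Hence $N=\Theta(\sqrt m\min\{\sqrt m,a\})$, which proves 1).

In case 2), the classical rate-distortion optimizer $s_0=1-s_1=\delta q$ has $0\le q-r\le\delta q$, so it is feasible and optimal. It satisfies $nv_0=\Theta(m)$, $b=\Theta(1)$, $nv_1\le mq$ and $a=O(\log(1/q))$. Thus $a\sqrt{nv_1}=O(\sqrt m)$ and $N=\Theta(\sqrt m)$. ∎

For graphs of constant average degree, the redundancy is $\frac12\log|V|+O(1)$ in case 2), and it is larger by $\log\log|V|+O(1)$ in case 1). The worst case occurs for much sparser graphs. With $m=\log^2|V|$, case 1) gives $R=\Theta(\log^3|V|)$ and

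$$L-R=2\log\log|V|+O(1)=\tfrac23\log R+O(1).$$

## VI. Conclusion

Under Hamming distortion and marginal perception, the worst-case one-shot redundancy of Bernoulli vector sources is $\frac23\log R+O(1)$. The coefficient falls to $1/2$ when perception does not raise the rate, and it rises towards $1$ as more distortion weights are allowed. Our codes use unlimited shared randomness, and we have not optimized the additive constants. The estimate in Theorem 1 weakens near the zero-rate threshold and as the number of blocks grows. An explicit formula with bounded error in those regimes remains to be found.
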